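\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\rep}{\mathrm{rep}}

\begin{document}

\title{The Price of Unreported Backlogs in Uncooperative Spectrum Sharing with Correlated Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scheduler that shares collision channels with uncooperative legacy users must infer their queue backlogs from ternary feedback. Stahlbuhk, Shrader, and Modiano bounded the throughput-stability region of such a network under independent Bernoulli legacy arrivals, and conjectured that independence is a pessimistic assumption. We study the same network when the legacy arrivals form an arbitrary stationary ergodic binary process, correlated over time and across channels but independent of the adaptive users' arrivals. We prove that independent arrivals are the worst case if and only if every legacy rate is at most $(2-\sqrt2)/4$. We then determine how much throughput can be lost because backlogs go unreported. With $M$ channels and legacy rates at most $1-q$, the largest factor by which one-slot-delayed reports can enlarge the region is $\Theta(\min\{1/q,\sqrt{M\ln(e/q)/q}\})$, with absolute constants for all $M$ and $q$. Under independent Bernoulli traffic the factor is at most two. The upper bound follows from an entropy argument, and the lower bound from Markov-modulated traffic built on linear codes. We also characterize the rate-stability region as a limit of polytopes and give a policy that attains all of it without knowing the traffic statistics.
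\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{daptive} scheduling rests on queue backlog information. With it, MaxWeight stabilizes a wireless network throughout the interior of its stability region \cite{tassiulas}, and its guarantees extend well beyond independent arrivals \cite{armony,neely}. When all users cooperate, the region depends on their traffic only through the arrival rates.

Legacy users neither report their backlogs nor obey a schedule. Stahlbuhk, Shrader, and Modiano \cite{ssm} modeled each such \emph{uncooperative user} as a hidden queue that transmits on its own channel whenever it is nonempty. For independent Bernoulli arrivals they obtained an inner bound on the throughput-stability region from a randomized back-off policy, and an outer bound by revealing packet timestamps to the controller. They left correlated arrivals open, with two remarks. First, they expected independence to be pessimistic, because correlation should make the hidden queues easier to estimate. Second, they observed that the controller would then have to track the arrival processes as well as the queues.

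In this work, we give precise answers to the questions behind both remarks. The legacy traffic may be any stationary ergodic process with at most one arrival per user per slot that is independent of the adaptive users' arrivals. Stability means rate stability.

We read the first remark as the conjecture that the Bernoulli region lies inside the region of every other traffic with the same rates. This holds exactly when all legacy rates are at most $(2-\sqrt2)/4\approx0.146$ (Theorem~\ref{thm:worst} and Corollary~\ref{cor:network}). The reason it fails at higher rates is that a successful transmission amounts to a correct guess of the time until the next slot without a legacy arrival. For a given mean, the geometric distribution has the most entropy, but the uniform distribution is the hardest to guess. We find the worst-case throughput exactly for legacy rates up to $1/3$, and within a factor of two above that.

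The second remark leads to our main result. Every collision hides part of the arrival sequence from the controller, so using a prediction can destroy the information needed for the next one. Backlog reports remove this difficulty, even when they arrive one slot late. For $M$ channels with legacy rates at most $1-q$, we show that the largest factor by which such reports can enlarge the region is, within absolute constants,
\begin{equation}\label{eq:psi}
\psi(M,q)\triangleq\min\left\{\frac1q,\ \sqrt{\frac{M\ln(e/q)}{q}}\right\}
\end{equation}
(Theorem~\ref{thm:price}). The same holds for timestamps in place of reports. Under independent Bernoulli traffic the factor is at most two. To prove these statements about whole regions, we first characterize the region as a limit of finite-horizon polytopes and show that one policy attains it, boundary included, for every traffic in our class (Theorem~\ref{thm:region}).

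Apart from \cite{ssm}, the closest work concerns cognitive radio and partially controllable networks. Access to a primary channel with general idle times is studied in \cite{huang}, and access to a primary that retransmits in \cite{levorato}. Scheduling over partially observed Markov channels is treated in \cite{lineely,jagannathan}, and the latter also describes its region as a limit of linear programs. There the channel states do not depend on the schedule, whereas our controller alters the queues it is trying to observe. Liang and Modiano \cite{liang} control networks in which some nodes are uncontrollable but have observable queues. Chadaga and Modiano \cite{chadaga} study when to probe queues in load balancing.

We borrow several techniques. The back-off policy and the randomized division of a channel among adaptive users come from \cite{ssm}. Bounding cumulative prediction loss by the entropy of what is unknown is a familiar argument \cite{russo,sharan}; here that entropy is created by the controller's own transmissions. Our lower bound uses linear recurring sequences \cite{lidl} in the manner of secret sharing \cite{shamir}. Our universal policy adapts the idea of searching through a list of controllers \cite{martensson}.

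Section~\ref{sec:setup} presents the model. Section~\ref{sec:two} compares correlated and independent traffic on one channel. Section~\ref{sec:network} characterizes the region of a general network, and Section~\ref{sec:price} determines the value of backlog reports.

\section{Problem Setup}\label{sec:setup}

\subsection{Network Composition}

We use the network of \cite{ssm}. There are $N$ adaptive users, $M$ channels, and one uncooperative user on each channel. Adaptive user $i$ may use the channels in a set $J(i)$, and each channel belongs to at least one such set. Time is slotted, all queues start empty at $t=0$, and a packet may be sent in the slot in which it arrives.

Uncooperative user $j$ receives $A_u^j(t)\in\{0,1\}$ packets in slot $t$. The vector process $(A_u^j(t))_j$, called the \emph{legacy traffic}, is stationary and ergodic, with rates $\lambda_u^j\in(0,1)$. We write $q_j=1-\lambda_u^j$. The adaptive users' arrivals $A_a^i(t)$ are stationary and ergodic with rates $\lambda_a^i$. They are bounded by some constant $A_{max}$ and are independent of the legacy traffic. No arrival depends on the controller's actions. The backlogs after the arrivals of slot $t$ are $Q_u^j(t)$ and $Q_a^i(t)$.

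\subsection{Channel Behavior and Receiver Feedback}

An uncooperative user sends one packet whenever its queue is nonempty. The controller schedules at most one adaptive user per channel. A user may be scheduled on several channels and sends dummy packets if it runs out of data. A lone transmission succeeds, and colliding packets stay in their queues. Let $B_a^i(t)$ count the successes of user $i$ in slot $t$, dummy packets included.

After each slot the controller learns whether each channel was idle, carried a success, or had a collision. Since it knows its own actions, this is equivalent to learning $z^j(t)=\ind\{Q_u^j(t)=0\}$. A \emph{policy} acts on past feedback, the adaptive arrivals so far, and a private random seed. It may be tailored to the law of the traffic. In bounding expected numbers of successes, we treat the adaptive arrivals as part of the seed.

A \emph{policy with reports} is also told every $Q_u^j(t)$ at the end of slot $t$. Equivalently, it knows all past legacy arrivals.

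Fix a channel and drop its index. Let $R(t)=Q_u(t)-A_u(t)$ be the backlog carried into slot $t$. A slot with $A_u(t)=0$ is a \emph{vacancy}. A vacancy is an \emph{empty slot} if $R(t)=0$, and is \emph{hidden} otherwise. The feedback identifies exactly the empty slots, and
\begin{multline}\label{eq:dynamics}
R(t+1)=R(t)+\ind\{\text{collision at }t\}\\
-\ind\{\text{hidden vacancy at }t\}.
\end{multline}
Thus each collision hides one later vacancy.

A channel is \emph{clean} if it has had no collision since its last empty slot, or since time $0$. The controller knows which channels are clean, and $R(t)=0$ on them. A \emph{gap} consists of the slots after one vacancy up to and including the next. An adaptive transmission is \emph{live} if $R(t)=0$. Only live transmissions can succeed, and by \eqref{eq:dynamics} each gap contains at most one.

\subsection{Queue Stability}

A queue is \emph{rate stable} if $Q(T)/T\to0$ almost surely. The network is \emph{stable} if all $N+M$ queues are rate stable. Arrivals are bounded, so stability implies $\E[Q(T)]/T\to0$.

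\begin{definition}
For given legacy traffic, the throughput-stability region $\Lambda$ is the set of rate vectors $\lambda_a=(\lambda_a^i)_i$ of adaptive arrivals under which some policy makes the network stable. The region $\Lambda^{\rep}$ is defined in the same way for policies with reports.
\end{definition}

\subsection{Objective}

We hold the legacy rates fixed and let the law of the legacy traffic vary. We ask whether independent Bernoulli arrivals give the smallest $\Lambda$, and how much larger $\Lambda^{\rep}$ can be than $\Lambda$.

\section{Two User Network with One Channel Resource}\label{sec:two}

Let $N=M=1$, and write $\lambda$ for the legacy rate and $q=1-\lambda$. As in \cite{ssm}, define
\begin{equation*}
\mu^*=\sup_\pi\limsup_{T\to\infty}\frac1T\E\sum_{t<T}B_a(t).
\end{equation*}
Let $\mu^{\rep}\ge\mu^*$ be the same supremum over policies with reports. Put $\lambda_c=(2-\sqrt2)/4$ and
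\begin{align}
\mu_{lb}(\lambda)&=\begin{cases}1-2\lambda,&\lambda\le1/3,\\ q^2/(4\lambda),&\lambda>1/3,\end{cases}\nonumber\\
\bar\mu(\lambda)&=\max_{n=1,2,\dots}\frac{2(nq-\lambda)}{n(n+1)}.\label{eq:mubar}
\end{align}
The function $\mu_{lb}$ is the Bernoulli lower bound of \cite{ssm}. It is always at least $q^2/4$.

\begin{theorem}\label{thm:worst}
Over all stationary ergodic legacy traffic of rate $\lambda\in(0,1)$, the following hold.
\begin{enumerate}
\item The minimum of $\mu^{\rep}$ is $\bar\mu(\lambda)$.
\item We have $\mu_{lb}(\lambda)\le\inf\mu^*\le\bar\mu(\lambda)\le2\mu_{lb}(\lambda)$. For $\lambda\le1/3$, the minimum of $\mu^*$ is $1-2\lambda$.
\item Bernoulli traffic minimizes $\mu^*$ if and only if $\lambda\le\lambda_c$.
\end{enumerate}
\end{theorem}

\subsection{Lower Bounds for Arbitrary Traffic}

A policy \emph{backs off} if it never transmits right after a collision. All slots that do not directly follow a collision are \emph{decision slots}. The policy $\pi^{lb}$ of \cite{ssm} backs off and transmits in each decision slot with probability $p=\min\{1,q/(2\lambda)\}$. A counting argument shows that its guarantee does not need independence.

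\begin{lemma}\label{lem:lower}
For any legacy traffic of rate $\lambda$, the policy $\pi^{lb}$ has at least $\mu_{lb}(\lambda)T$ expected successes in $T$ slots. Moreover, $\mu^{\rep}\ge\bar\mu(\lambda)$.
\end{lemma}
\begin{IEEEproof}
Let $N_0$ and $N_1$ count the empty and nonempty decision slots. Each nonempty one leads to a legacy departure before the next decision slot, so $\E N_1\le\lambda T$. The expected number of collisions is $p\E N_1$, so $T\le\E N_0+(1+p)\E N_1$. The expected number of successes is therefore
\begin{equation*}
p\E N_0\ge p\bigl(1-(1+p)\lambda\bigr)T=\mu_{lb}(\lambda)T.
\end{equation*}

With reports, fix $n$. After each vacancy, choose $d\in\{1,\dots,n\}$ with probability $2(n+1-d)/(n(n+1))$, and transmit in the $d$th slot of the gap if the gap lasts that long. By \eqref{eq:dynamics}, every such transmission is live. A gap of any length $d$ thus yields a success with probability at least $2(n+1-d)/(n(n+1))$. Summing over gaps gives throughput at least $2((n+1)q-1)/(n(n+1))$, the $n$th term of \eqref{eq:mubar}.
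\end{IEEEproof}

\subsection{Upper Bound for Renewal Traffic}

\begin{lemma}\label{lem:renewal}
If the vacancies form a stationary renewal process with gap distribution $f$, then $\mu^{\rep}\le q\max_df(d)$.
\end{lemma}
\begin{IEEEproof}
Every slot of a gap but the last has an arrival. The position planned for the live transmission is therefore determined when the gap begins, and is independent of the gap's length. Each gap yields a success with probability at most $\max_df(d)$, and gaps begin at rate $q$.
\end{IEEEproof}

Choose $n\ge1$ with
\begin{equation}\label{eq:range}
\frac{n-1}{n+1}\le\lambda\le\frac n{n+2}.
\end{equation}
Then $\gamma=2(n+1-1/q)/(n(n+1))$ lies in $[1/(n+1),1/n]$. Define the \emph{uniform-gap traffic} by $f(1)=\dots=f(n)=\gamma$ and $f(n+1)=1-n\gamma\le\gamma$. Its mean gap is $1/q$, so its rate is $\lambda$. The bound $q\gamma$ from Lemma~\ref{lem:renewal} is the $n$th term of \eqref{eq:mubar}. By Lemma~\ref{lem:lower}, this term attains the maximum in \eqref{eq:mubar}, and
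\begin{equation}\label{eq:uniform}
\mu^*\le\mu^{\rep}=\bar\mu(\lambda)\quad\text{for uniform-gap traffic.}
\end{equation}
In particular, $\bar\mu(\lambda)=1-2\lambda$ for $\lambda\le1/3$.

\subsection{Comparison with Bernoulli Traffic}

The next lemma strengthens \cite[Lemma 2]{ssm}. It holds in any network and for any arrivals.

\begin{lemma}\label{lem:simulate}
For every policy $\pi$ and integer $K\ge1$ there is a policy $\pi_K$ with the following properties on every channel and sample path. It backs off and keeps $R(t)\le K$. In the first $T$ slots it obtains all but at most $T/K$ of the successes of $\pi$, for the same users.
\end{lemma}
\begin{IEEEproof}
The policy $\pi_K$ copies the decisions of a virtual network that runs $\pi$ on the same arrivals. However, it is silent on a channel right after a collision, and whenever that channel has had $K$ collisions since its last empty slot. Hence $R(t)\le K$.

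We check that the virtual feedback can be computed. Let $u(t)$ indicate a transmission, mark virtual quantities with primes, and put $X=R'-R$. Then $X(0)=0$, and $X(t+1)$ equals
\begin{equation*}
\begin{cases}
X(t)+u'(t)-u(t),&z(t)=0,\\
X(t)-(1-u'(t))\ind\{X(t)>0\},&z(t)=1.
\end{cases}
\end{equation*}
As $u\le u'$, the process $X$ is nonnegative. It is known to the controller, and $z'(t)=z(t)\ind\{X(t)=0\}$.

A virtual success occurs in a slot that is really empty, and such a slot cannot follow a real collision. The success is missed only if the collision count has reached $K$, and the count then restarts.
\end{IEEEproof}

\begin{lemma}\label{lem:posterior}
Let the traffic be Bernoulli with $\lambda<1/2$, and let the policy back off. Given the controller's history, every decision slot is empty with probability at least $(1-2\lambda)^2$.
\end{lemma}

Appendix~\ref{app:posterior} gives the proof. Let $\mu_B(\lambda)$ denote $\mu^*$ for Bernoulli traffic.

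\begin{proposition}\label{prop:bernoulli}
If $\lambda\le\lambda_c$, then $\mu_B(\lambda)=1-2\lambda$. If $\lambda>\lambda_c$, then $\mu_B(\lambda)>\bar\mu(\lambda)$.
\end{proposition}
\begin{IEEEproof}
Consider $T$ slots under a policy that backs off. Let $S$, $C$, $I$, and $D$ count adaptive successes, collisions, idle slots, and legacy departures. Let $F$ count the nonempty decision slots in which the controller is silent. Then $T=S+C+I+D$ and $D=F+C-\chi$, where $\chi$ indicates a collision in the last slot. Hence
\begin{equation}\label{eq:account}
S=T-2D+F-I-\chi.
\end{equation}

\emph{Case $\lambda\le\lambda_c$.} Here $(1-2\lambda)^2\ge1/2$. Under $\pi_K$, Lemma~\ref{lem:posterior} gives $\E F\le\E I$, and $\E D\ge\lambda T-K$. By \eqref{eq:account} and Lemma~\ref{lem:simulate}, any $\pi$ has throughput at most $1-2\lambda+1/K$. Let $K\to\infty$ and apply Lemma~\ref{lem:lower}.

\emph{Case $\lambda_c<\lambda\le1/3$.} Divide time into cycles that end at empty slots. Suppose first that the controller transmits in every decision slot, and let $\nu$ count the collisions in a cycle. The cycle ends when vacancies first outnumber arrivals, so
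\begin{equation*}
\Prob(\nu=j)=\frac1{j+1}\binom{2j}{j}\lambda^jq^{j+1}.
\end{equation*}
Thus $\Prob(\nu=j)^{1/j}\to4\lambda q>1/2$. If $\Prob(\nu>j)\le\Prob(\nu=j)$ held for all $j$, then $\Prob(\nu\ge j)\le2^{-j}$ would follow. So $\Prob(\nu>j)>\Prob(\nu=j)$ for some $j$.

Now let the controller stay silent in the $(j+1)$st decision slot of each cycle. Cycles have finite mean length because $2\lambda<1$. Over one cycle, $\E[F-I]=\Prob(\nu>j)-\Prob(\nu=j)>0$, and $\E D=\lambda\E T$ by Wald's identity. By \eqref{eq:account} and the renewal-reward theorem, the throughput exceeds $1-2\lambda$.

\emph{Case $\lambda>1/3$.} Take $n\ge2$ as in \eqref{eq:range}. Transmit in the first slot of each cycle. After a collision, wait $n$ slots and transmit once more if the cycle has not ended. Otherwise stay silent. A cycle has $q(1+nq\lambda^n)$ expected successes. Its number of vacancies is one more than its number of collisions, with mean
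\begin{equation*}
v=1+\lambda+\lambda^{n+1}(1+nq)\le1+2\lambda.
\end{equation*}
The mean cycle length is $v/q$, so
\begin{equation}\label{eq:twoprobe}
\mu_B(\lambda)\ge\frac{q^2}{1+\lambda}\left(1+\frac{\lambda^n(nq-\lambda)}{v}\right).
\end{equation}
With $x=(1+\lambda)/q$, we also have
\begin{align}
\bar\mu(\lambda)&=\frac{q^2}{1+\lambda}\cdot\frac{x(2n+1-x)}{n(n+1)}\nonumber\\
&\le\frac{q^2}{1+\lambda}\left(1+\frac1{4n(n+1)}\right).\label{eq:compare}
\end{align}
The function $\lambda^n(nq-\lambda)$ is log-concave on \eqref{eq:range}. Its endpoint values are $((k-1)/(k+1))^k$ for $k=n$ and $k=n+1$. This sequence increases from $1/9$ at $k=2$, so the function is at least $1/9$. For $n=2$ we have $v\le2$, and $1/18>1/24$. For $n\ge3$ we have $v\le3$, and $1/27>1/48$. In both cases the bound \eqref{eq:twoprobe} exceeds \eqref{eq:compare}.
\end{IEEEproof}

For example, at $\lambda=1/2$ Bernoulli traffic allows throughput at least $5/28$. Gaps that are uniform on $\{1,2,3\}$ allow at most $1/6$, even with reports.

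\begin{IEEEproof}[Proof of Theorem~\ref{thm:worst}]
Parts 1 and 2 follow from Lemma~\ref{lem:lower}, equation \eqref{eq:uniform}, and the inequality $2(nq-\lambda)/n^2\le q^2/(2\lambda)$. Part 3 follows from part 2 and Proposition~\ref{prop:bernoulli}.
\end{IEEEproof}

\section{Networks with Multiple Users and Channels}\label{sec:network}

\subsection{Characterizing the Throughput-Stability Region}

A \emph{table} of length $T$ is a deterministic rule that schedules $T$ consecutive slots using only the feedback from those slots. There are finitely many, and over its first $T$ slots any policy is a mixture of them. Let $\Gamma_T$ be the polytope of vectors $x\ge0$ for which some policy satisfies
\begin{equation*}
x_i\le\frac1T\E\sum_{t<T}B_a^i(t)\quad\text{for all }i.
\end{equation*}
Let $\delta_T$ be the distance from $\lambda_a$ to $\Gamma_T$ in the maximum norm.

\begin{theorem}\label{thm:region}
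There is a policy $\pi^U$, depending only on the sets $J(i)$, such that the following are equivalent for all arrivals that satisfy the assumptions of Section~\ref{sec:setup}.
\begin{enumerate}
\item Some policy makes the network stable.
\item $\lim_T\delta_T=0$.
\item $\liminf_T\delta_T=0$.
\item The policy $\pi^U$ makes the network stable.
\end{enumerate}
\end{theorem}

We first draw some consequences. For $N=M=1$, write $\Gamma_T=[0,\mu_T]$. The rate $\limsup_T\mu_T\ge\mu^*$ satisfies condition 3, hence also conditions 1 and 2. It follows that $\mu_T\to\mu^*$ and $\Lambda=[0,\mu^*]$.

For a vector $m$ of channel throughputs, let $\Phi(m)$ be the set of $x\ge0$ for which there are $\rho_{ij}\ge0$ with
\begin{equation*}
\sum_{j\in J(i)}\rho_{ij}\ge x_i\ \ \forall i,\qquad\sum_{i:j\in J(i)}\rho_{ij}\le m_j\ \ \forall j.
\end{equation*}
If a policy has at least $m_jT$ expected successes on each channel $j$ in $T$ slots, then
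\begin{equation}\label{eq:split}
\Phi(m)\subseteq\Gamma_T.
\end{equation}
To see this, give each transmission on channel $j$ to user $i$ with probability proportional to $\rho_{ij}$, as in \cite{ssm}. The feedback is unchanged.

\begin{corollary}\label{cor:network}
Fix the network and the legacy rates.
\begin{enumerate}
\item Every legacy traffic has $\Lambda\supseteq\Phi((\mu_{lb}(\lambda_u^j))_j)$. If all $\lambda_u^j\le1/3$, some traffic gives equality.
\item If the legacy users are mutually independent, with two user throughputs $\mu_j^*$, then $\Lambda=\Phi((\mu_j^*)_j)$.
\item The region of independent Bernoulli traffic lies inside that of every other legacy traffic if and only if all $\lambda_u^j\le\lambda_c$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
The inclusion in part 1 follows from Lemma~\ref{lem:lower}, inclusion \eqref{eq:split}, and Theorem~\ref{thm:region}. Under independence, the other channels act as a private seed for channel $j$. Hence $\Gamma_T$ is $\Phi$ evaluated at the single-channel optima for horizon $T$, and taking limits gives part 2. Independent uniform-gap traffic then gives the equality in part 1.

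If all $\lambda_u^j\le\lambda_c$, the Bernoulli region is the inner bound of part 1. If some $\lambda_u^j>\lambda_c$, put uniform-gap traffic on that channel. This strictly lowers the largest rate $\sum_{j'\in J(i)}\mu_{j'}^*$ available to a user $i$ with $j\in J(i)$.
\end{IEEEproof}

\subsection{A Universal Scheduling Policy}

A \emph{candidate} consists of a length $n$ and a rational probability distribution on the tables of that length. List all candidates as $c=1,2,\dots$, with repetitions if needed, so that candidate $c$ has length at most $c$.

Each candidate has a \emph{clock}, drawn from the seed. The clock is a stationary renewal partition of time into blocks of length $n$ or $n+1$, chosen by fair coins. Each block is labeled with an independent table from the candidate's distribution. While the candidate is in charge, it runs the table in the first $n$ slots of each block that starts with all channels clean. It is silent at all other times, including before its first block starts.

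Let $W^i(t)=Q_a^i(t)-A_a^i(t)$. The policy $\pi^U$ is silent in slots $0$ and $1$. For $k\ge1$, it divides the \emph{epoch} $[2^k,2^{k+1})$ into \emph{trials} $(b,c)$. These are taken in the order $b=k,k-1,\dots,1$ and, for each $b$, $c=1,\dots,k$. Trial $(b,c)$ puts candidate $c$ in charge. If it begins at time $s$, it ends at the first $t$ for which
\begin{equation}\label{eq:dismiss}
W^i(t)-W^i(s)>2^{-b}(t-s)+2^{k-b-c}\quad\text{for some }i,
\end{equation}
or at the end of the epoch. If the trials run out, the policy is silent until the next epoch.

Every collision in epoch $k$ comes from a table of length at most $k$ that began on clean channels. Thus $R^j(t)\le k$ throughout the epoch, and the legacy queues are always rate stable. We claim no delay bound for the adaptive users.

\subsection{Throughput-Stability of the Universal Policy}

Define the deficit $D^i(s,t)=\sum_{s\le\tau<t}(A_a^i(\tau)-B_a^i(\tau))$. A user holding at least $M$ packets sends no dummy packets. Considering the last slot in $[s,t)$ in which it held fewer, if there is one, gives
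\begin{equation}\label{eq:growth}
W^i(t)-W^i(s)\le M+\max_{s\le s'\le t}D^i(s',t).
\end{equation}

\begin{lemma}\label{lem:candidate}
Suppose $\liminf_T\delta_T=0$, and let $\epsilon>0$. There is a candidate such that, almost surely,
\begin{equation*}
D^i(s,t)\le\epsilon(t-s)+o(2^k)
\end{equation*}
uniformly over $i$ and all intervals $[s,t)$ contained in a trial of that candidate in epoch $k$.
\end{lemma}

Appendix~\ref{app:candidate} gives the proof.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:region}]
Under a stabilizing policy, user $i$ has $\lambda_a^iT-o(T)$ expected departures in $T$ slots. So condition 1 implies condition 2. Clearly 2 implies 3, and 4 implies 1.

Assume condition 3. Fix $b$, and let $c$ be the candidate of Lemma~\ref{lem:candidate} for $\epsilon=2^{-b}$. By \eqref{eq:growth}, almost surely trial $(b,c)$ does not meet \eqref{eq:dismiss} once $k$ is large. All of epoch $k$ is then spent in trials $(b',c')$ with $b'\ge b$. Each overshoots its threshold by at most $A_{max}$. From the start of the epoch to any later time in it, $W^i$ therefore grows by at most
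\begin{equation*}
2^{k-b}+\sum_{b'\ge b}\sum_{c'\ge1}2^{k-b'-c'}+k^2A_{max}=3\cdot2^{k-b}+k^2A_{max}.
\end{equation*}
Summing over epochs gives $\limsup_TW^i(T)/T\le6\cdot2^{-b}$. Since $b$ is arbitrary, condition 4 holds.
\end{IEEEproof}

\section{The Price of Unreported Backlogs}\label{sec:price}

Reports help little under independent Bernoulli traffic. Lemma~\ref{lem:renewal} limits each channel to throughput $q^2$ with reports. Without them, transmitting only in the slots that follow empty slots gives on average $q$ successes and $1+\lambda$ vacancies per cycle, hence throughput $q^2/(1+\lambda)$. So $\Lambda^{\rep}\subseteq2\Lambda$. We now find the corresponding factor for general traffic.

\begin{definition}
The price of unreported backlogs $\kappa(M,q)$ is the infimum of all $\kappa$ such that $\Lambda^{\rep}\subseteq\kappa\Lambda$ for every network with $M$ channels and every stationary ergodic legacy traffic with rates at most $1-q$.
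\end{definition}

\begin{theorem}\label{thm:price}
There is an absolute constant $c_0>0$ such that, for all $M\ge1$ and $q\in(0,1)$,
\begin{equation*}
c_0\,\psi(M,q)\le\kappa(M,q)\le24\,\psi(M,q),
\end{equation*}
where $\psi$ is given by \eqref{eq:psi}. The lower bound holds even for finite-state Markov-modulated traffic with all legacy rates equal to $1-q$.
\end{theorem}

\subsection{Upper Bound on the Price}

A controller without reports can transmit whenever its own estimate of the probability of a vacancy is high. If it transmits often, it succeeds often. If it transmits rarely, few vacancies are hidden, and its estimates must be nearly as good as those made with reports. The next lemma quantifies this argument.

\begin{lemma}\label{lem:entropy}
Fix a channel $j$ and $T\ge7/q_j$. Let $m_jT$ be the largest expected number of successes on that channel in $T$ slots under a policy with reports. Some policy without reports has at least
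\begin{equation*}
\frac{m_j^2\,T}{144\,q_j\ln(e/q_j)}
\end{equation*}
expected successes on it in $T$ slots.
\end{lemma}
\begin{IEEEproof}
Drop the index $j$. By Lemma~\ref{lem:lower}, $q^2/4\le m\le q$.

Our policy never transmits on the other channels, so it sees their arrivals. Let $O_t$ be the feedback from all channels in slot $t$. Let $V_t$ indicate a vacancy on the chosen channel, and let $Z_t$ indicate a hidden one. Put
\begin{equation*}
\hat h_t=\Prob(V_t=1\mid O_{<t}),\qquad\theta=\frac m{4q}.
\end{equation*}
The policy transmits exactly when the channel is clean and $\hat h_t\ge\theta$. Let $xT$ be its expected number of transmissions. It has at least $\theta xT$ expected successes, so we need a lower bound on $x$.

The pair $(O_{<t},Z_{<t})$ determines all past legacy arrivals and is determined by them. Put $h_t=\Prob(V_t=1\mid O_{<t},Z_{<t})$. Take a deterministic policy with reports that attains $mT$, and run it separately on the same arrivals. Let $G_t$ indicate that it makes a live transmission on the chosen channel. Then $G_t$ is a function of the past arrivals. With sums over $t<T$,
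\begin{equation*}
\E\sum_tG_tV_t=mT,\qquad\E\sum_tG_t\le qT+1,
\end{equation*}
since each gap has at most one live transmission.

Set $w_t=G_t$ if our channel is clean and $\hat h_t<\theta$, and $w_t=0$ otherwise. A vacancy in a clean slot with $\hat h_t\ge\theta$ is one of our successes. After each of our collisions, the channel is clean again after two vacancies. So the vacancies excluded in passing from $G_t$ to $w_t$ number at most twice our transmissions, and
\begin{align}
\E\sum_tw_th_t&\ge(m-2x)T,\label{eq:true}\\
(e-1)\,\E\sum_tw_t\hat h_t&\le(e-1)\theta(qT+1)\le\frac{mT}2.\label{eq:estimate}
\end{align}

The binary relative entropy is nonnegative, and its variational formula gives
\begin{equation*}
d(h\|\hat h)\ge h-\ln(1+(e-1)\hat h)\ge h-(e-1)\hat h.
\end{equation*}
Cleanliness is determined by $O_{<t}$, and $z(t)=V_t$ on a clean channel. The conditional mutual information therefore satisfies
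\begin{align*}
I(Z_{<t};z(t)\mid O_{<t})&\ge\E\bigl[\ind\{\text{clean}\}\,d(h_t\|\hat h_t)\bigr]\\
&\ge\E\bigl[w_t(h_t-(e-1)\hat h_t)\bigr].
\end{align*}
On the other hand, the chain rule gives
\begin{align*}
\sum_tI(Z_{<t};z(t)\mid O_{<t})&\le\sum_tI(Z_{<T};O_t\mid O_{<t})\\
&\le H(Z_{<T})\le Tx\ln(e/x).
\end{align*}
The last step uses $\sum_t\E Z_t\le xT$, from \eqref{eq:dynamics}, and the increasing concave bound $p\ln(e/p)$ on the binary entropy. Together with \eqref{eq:true} and \eqref{eq:estimate}, this yields
\begin{equation}\label{eq:balance}
x\ln(e^3/x)\ge m/2.
\end{equation}

Put $y=\ln(e/m)\ge1$. The left side of \eqref{eq:balance} increases on $[0,1]$. At $x=m/(12y)$ its logarithmic factor is $2+y+\ln12+\ln y<6y$, so \eqref{eq:balance} forces $x>m/(12y)$. Finally, $m\ge q^2/4$ gives $y\le3\ln(e/q)$. Hence $\theta x\ge m^2/(144q\ln(e/q))$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{thm:price}]
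Let $\lambda_a\in\Lambda^{\rep}$, and let $m=(m_j)_j$ be as in Lemma~\ref{lem:entropy} for horizon $T$. The distance from $\lambda_a$ to $\Phi(m)$ tends to zero as $T\to\infty$.

Running $\pi^{lb}$ on every channel gives channel $j$ throughput at least $q_j^2/4\ge m_jq/4$. Alternatively, do this with probability $1/2$, and otherwise run the policy of Lemma~\ref{lem:entropy} for a uniformly chosen channel. Channel $j$ then has throughput at least
\begin{equation*}
\frac{q_j^2}8+\frac{m_j^2}{288Mq_j\ln(e/q_j)}\ge\frac{m_j}{24}\sqrt{\frac{q_j}{M\ln(e/q_j)}},
\end{equation*}
by the inequality of arithmetic and geometric means. The square root increases in $q_j$, and $q_j\ge q$. So one of the two policies gives every channel at least $m_j/(24\psi)$. By \eqref{eq:split} and Theorem~\ref{thm:region}, $\lambda_a/(24\psi)\in\Lambda$.
\end{IEEEproof}

\subsection{Traffic That Attains the Price}

We construct traffic with occasional \emph{marked} vacancies whose position is a function of earlier vacancies. A failed attempt to use one hides about $\log_2(1/q)$ bits on which later marked vacancies depend. The traffic releases those bits slowly, and only when a marked vacancy occurs.

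Assume $q\le2^{-11}$. Let $n=2^r$ be the power of two in $(1/(4q),1/(2q)]$. Then $r\ge10$ and $r\ge\ln(e/q)$. Assume for now that $M\le n/(16r)$, and put
\begin{equation*}
g_0=\sqrt{Mr/n},\quad\ell=\lceil(2+g_0)/q\rceil,\quad g=q\ell-2.
\end{equation*}
Since $q\le g_0\le1/4$, we have
\begin{equation}\label{eq:g}
g_0\le g\le2g_0\le1/2,\qquad\ell>3n.
\end{equation}

There are at least $2^r/(2r)$ irreducible polynomials of degree $r$ over $\mathbb F_2$ \cite[Ch.~3]{lidl}. Choose distinct ones $f_1,\dots,f_M$. For $x\in\mathbb F_2^r$, let $y_j(x)$ be the infinite binary sequence that starts with $x$ and obeys the linear recurrence with characteristic polynomial $f_j$.

Let $S$ be a nonempty set of channels. Because the $f_j$ are coprime, the map $(x_j)_{j\in S}\mapsto\sum_{j\in S}y_j(x_j)$ is a bijection onto the solutions of the recurrence with characteristic polynomial $\prod_{j\in S}f_j$ \cite[Ch.~8]{lidl}. That recurrence has order $r|S|$, which gives the following property.

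\smallskip
\noindent\textbf{(P)} If the $x_j$, $j\in S$, are independent and uniform, then the first $r|S|$ terms of $\sum_{j\in S}y_j(x_j)$ are independent fair bits.
\smallskip

Let $\mathcal Y$ be the solution space for $S=\{1,\dots,M\}$. It is finite and closed under shifts. The traffic source keeps $r$ \emph{registers} $Y_1,\dots,Y_r\in\mathcal Y$. The \emph{head} of $Y_l$ is its first $l$ terms. Time is divided into frames of $\ell$ slots. Let $\Theta_k\in\mathbb F_2^r$ be the sum of the heads at the start of frame $k$, each padded with trailing zeros to length $r$.

A frame begins with three consecutive \emph{zones} of $n$ slots. We label the slots of zones 1 and 2 by $\mathbb F_2^r$, and those of zone 3 by $1,\dots,n$. For each frame $k$, draw a Bernoulli($g$) mark $\xi_k$ and uniform variables $U_k^j\in\mathbb F_2^r$ and $V_k^j\in\{1,\dots,n\}$, all independently. The frame proceeds in three steps.
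\begin{enumerate}
\item If $\xi_k=1$, every channel has a vacancy in slot $\Theta_k$ of zone 1. Each register is then shifted by deleting its head.
\item Channel $j$ has a vacancy in slot $U_k^j$ of zone 2 and in slot $V_k^j$ of zone 3.
\item The sequence $\sum_jy_j(U_k^j)$ is added to the register with index $L_k=\min\{r,\lfloor n/V_k^1\rfloor\}$.
\end{enumerate}
Every other slot has an arrival. For $1\le l\le r$,
\begin{equation}\label{eq:level}
\Prob(L_k=l)\ge\frac1{l(l+1)}-\frac1n\ge\frac1{4l^2}.
\end{equation}

Any register contents can be reached in $r$ unmarked frames. The position in the frame, the registers at its start, and the frame's draws thus form a finite irreducible Markov chain. We start it in its stationary distribution. The resulting traffic is stationary and ergodic, and each channel has vacancy rate $(2+g)/\ell=q$. Let there be one adaptive user, with access to all channels.

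\begin{proposition}\label{prop:reports}
For this traffic, $Mg/\ell\in\Lambda^{\rep}$.
\end{proposition}
\begin{IEEEproof}
The controller waits until it has seen vacancies at $3n$ residues modulo $\ell$. This happens almost surely and reveals the frame boundaries. From then on, the reports reveal the draws of each completed frame.

The controller keeps a list of possible register contents, initially all of them, and updates each entry using the draws. In every frame it transmits on all channels in the slot of zone 1 predicted by the first entry. It discards any entry that mispredicts a marked vacancy. The list is finite and contains the truth, so only finitely many marked vacancies are mispredicted.

The backlog from a failed attempt is gone by the end of zone 2, so every attempt is live. Successes therefore occur at rate $Mg/\ell$ almost surely, and $R^j(t)\le1$. By \eqref{eq:growth}, the network is stable when $\lambda_a=Mg/\ell$.
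\end{IEEEproof}

\subsection{Lower Bound on the Price}

Fix a policy without reports. Number the complete frames $1,2,\dots$. Throughout, we condition on the seed, the frame boundaries, the arrivals before frame 1, and the registers at its start.

Let $S_k$ be the set of channels with $R^j>0$ at the start of zone 2 of frame $k$. On such a channel no slot of zone 2 is empty. Neither the feedback in that zone nor the backlog at its end depends on $U_k^j$.

Let $\mathcal F_k$ be generated by the following data from each frame $i<k$: the mark $\xi_i$, all heads at the start of the frame if $\xi_i=1$, the $U_i^j$ with $j\notin S_i$, and all $V_i^j$. By induction, $\mathcal F_k$ determines the sets $S_i$ for $i<k$, the controller's history, and all legacy backlogs at the start of frame $k$.

For each register we count how many of its upcoming heads are certain to be unknown. Put $\tau_l=\lfloor r/l\rfloor\ge r/(2l)$, $d_l(1)=0$, and
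\begin{equation}\label{eq:counter}
d_l(k+1)=\max\bigl\{d_l(k)-\xi_k,\ \tau_l|S_k|\ind\{L_k=l\}\bigr\}.
\end{equation}
The counter $d_l(k)$ is determined by $\mathcal F_k$ and lies in $[0,M\tau_l]$.

\begin{lemma}\label{lem:secret}
If $d_l(k)>0$, then the first $l$ bits of $\Theta_k$ are uniform given $\mathcal F_k$.
\end{lemma}
\begin{IEEEproof}
Fix an atom of $\mathcal F_k$ with $d_l(k)>0$. By \eqref{eq:counter}, it determines a frame $i<k$ with $L_i=l$ such that the number $h$ of marked frames strictly between $i$ and $k$ is less than $\tau_l|S_i|$. Hence $(h+1)l\le r|S_i|$.

Which $U$'s are disclosed is always determined by data disclosed earlier. The atom is therefore the event that a fixed list of draws and heads take prescribed values. The variables $U_i^j$, $j\in S_i$, are not on this list. Fix all other draws in any way consistent with the atom, and leave these variables independent and uniform.

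They affect only register $l$, and only after frame $i$. Concatenate the $h$ heads of that register disclosed since frame $i$ with its head in frame $k$. The result is a fixed vector plus the first $(h+1)l$ terms of $\sum_{j\in S_i}y_j(U_i^j)$, so it is uniform by (P). The atom now prescribes only the first $h$ of these heads. The last one thus remains uniform given the atom, while the heads of the other registers are fixed. Averaging over the other draws proves the claim.
\end{IEEEproof}

\begin{proposition}\label{prop:blind}
For this traffic, every $\lambda_a\in\Lambda$ satisfies $\lambda_a\le3331M/(n\ell)$.
\end{proposition}
\begin{IEEEproof}
Each zone has at most one vacancy per channel. So only the first transmission on a channel in a zone can succeed.

Consider zone 2 of channel $j$ in frame $k$, and fix all draws except $U_k^j$. The feedback before this vacancy does not depend on its position, so at most one value of $U_k^j$ gives a success. The same holds in zone 3. These two zones yield at most $2M/n$ expected successes per frame.

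In zone 1, the controller follows a plan determined by $\mathcal F_k$ until it sees an empty slot. Call a channel \emph{armed} if it starts the frame with $R^j=0$ and the plan includes a transmission on it. Let $a_k$ be the number of armed channels. Marked vacancies are simultaneous on all channels. A success in zone 1 therefore requires $\xi_k=1$ and an armed channel whose first planned transmission is in slot $\Theta_k$.

If all counters are positive, Lemma~\ref{lem:secret} shows that each value of $\Theta_k$ has conditional probability $1/n$. If $l$ is the first index with $d_l(k)=0$, each value has conditional probability at most $2^{1-l}$. The expected number of successes in zone 1 is thus at most
\begin{equation}\label{eq:zoneone}
\frac{gM}n+g\sum_{l=1}^r2^{1-l}\,\E\bigl[a_k\ind\{d_l(k)=0\}\bigr].
\end{equation}

If $\xi_k=0$, every armed channel has a collision and belongs to $S_k$. By \eqref{eq:counter},
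\begin{multline*}
d_l(k+1)-d_l(k)\ge-\xi_k\\
+\tau_la_k\ind\{d_l(k)=0,\ \xi_k=0,\ L_k=l\}.
\end{multline*}
The variables $\xi_k$ and $L_k$ are independent of each other and of $\mathcal F_k$, and $d_l$ is bounded. Take expectations, sum over $k$, and use \eqref{eq:g} and \eqref{eq:level}. This gives
\begin{multline*}
\limsup_{K\to\infty}\frac1K\sum_{k\le K}\E\bigl[a_k\ind\{d_l(k)=0\}\bigr]\\
\le\frac{4l^2g}{(1-g)\tau_l}\le\frac{16\,l^3g}r.
\end{multline*}
Since $\sum_{l\ge1}l^32^{-l}=26$, the long-run average of \eqref{eq:zoneone} is at most $M/n+832g^2/r$. By \eqref{eq:g}, $g^2\le4Mr/n$. The three zones together yield at most $3331M/n$ expected successes per frame in the long run, and a stable queue's arrival rate cannot exceed its success rate.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{thm:price}]
If $q>2^{-11}$, then $\psi<2^{11}$, and $\kappa\ge1$ suffices. Otherwise, use the construction on $M'=\min\{M,\lfloor n/(16r)\rfloor\}\ge1$ channels. Give any remaining channels independent Bernoulli traffic of rate $1-q$, and reserve them for a second adaptive user of rate zero. They act only as additional private randomness. Propositions~\ref{prop:reports} and~\ref{prop:blind} give
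\begin{equation*}
\kappa(M,q)\ge\frac{gn}{3331}\ge\frac{\sqrt{M'rn}}{3331}\ge\frac{\min\{\sqrt{Mrn},\,n/6\}}{3331}.
\end{equation*}
The claim follows from $n>1/(4q)$ and $r\ge\ln(e/q)$.
\end{IEEEproof}

Theorem~\ref{thm:price} also holds for the augmented system of \cite{ssm}, in which legacy packets are served in order and each departure reveals its arrival time. Reports determine these timestamps, so the upper bound carries over. Under the policy of Proposition~\ref{prop:reports}, every legacy packet departs in the frame in which it arrived, so timestamps suffice to run that policy. The outer bound obtained from timestamps can therefore be loose by a factor of order $\psi(M,q)$, and by no more.

\section{Conclusion}

We studied uncooperative spectrum sharing under stationary ergodic legacy traffic that is independent of the adaptive users' arrivals. Independence among the legacy arrivals is a safe design assumption exactly when all their rates are at most $(2-\sqrt2)/4$. The inner bound of \cite{ssm} holds for all traffic in this class, and when all legacy rates are at most $1/3$ no larger region can be guaranteed. The absence of delayed backlog reports costs at most a factor of two under independent Bernoulli traffic, but a factor of order $\psi(M,q)$ in the worst case.

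Three questions remain. We have determined the worst-case throughput without reports only within a factor of two for $\lambda>1/3$. Our universal policy searches through all finite scheduling rules, and an efficient version for Markov-modulated traffic would be useful. Finally, the traffic that attains the price is engineered, and it would be of interest to know for which natural traffic models the price stays bounded.

\appendices

\section{}\label{app:posterior}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:posterior}]
Put $\sigma=\lambda/q<1$. Call a distribution $p$ on $\{1,2,\dots\}$ \emph{light} if $\phi(k)=p(k)/(k\sigma^k)$ is nonincreasing. For light $p$,
\begin{equation*}
1\le\phi(1)\sum_{k\ge1}k\sigma^k=\frac{p(1)}{(1-\sigma)^2}.
\end{equation*}
We show by induction that, once a decision slot is seen to be nonempty, the conditional law of the legacy backlog in that slot is light.

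At time $0$ or after an empty slot, the decision slot is empty with probability $q\ge(1-2\lambda)^2$. Otherwise the backlog is $1$, and this law is light.

Now suppose a nonempty decision slot has a light law $p$. The next decision slot comes after one departure and one or two new Bernoulli arrivals. An intervening back-off slot is always nonempty and gives no information. The next decision slot is therefore empty with probability at least
\begin{equation*}
q^2p(1)\ge q^2(1-\sigma)^2=(1-2\lambda)^2.
\end{equation*}

Suppose it is nonempty. If one slot has passed, the new law is proportional to $qp(k+1)+\lambda p(k)$. The new $\phi$ is then proportional to $(1+1/k)\phi(k+1)+\phi(k)$, which is nonincreasing.

If two slots have passed, the new law is proportional to $q^2p(k+1)+2\lambda qp(k)+\lambda^2p(k-1)$, with $p(0)=0$. The new $\phi$ is proportional to
\begin{equation*}
\phi^+(k)=\frac{(k+1)\phi(k+1)+2k\phi(k)+(k-1)\phi(k-1)}{4k},
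\end{equation*}
where the last term vanishes for $k=1$. This is a weighted average with weight at most $1/2$ on each neighbor of $k$. Hence $\phi^+(k)\ge(\phi(k)+\phi(k+1))/2\ge\phi^+(k+1)$, which completes the induction.
\end{IEEEproof}

\section{}\label{app:candidate}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:candidate}]
Put $\delta=\epsilon/(M+2)$, and choose a large $T$ with $\delta_T\le\delta$. Take a policy that gives each user at least $(\lambda_a^i-\delta)T$ expected successes in $T$ slots. Apply Lemma~\ref{lem:simulate} with $K=\lceil T^{1/2}\rceil$, and append a silent \emph{tail} of $\lceil T^{3/4}\rceil$ slots. The result is a mixture of tables of length $n=T+o(T)$.

Call a block \emph{bad} if some channel has at most $K$ vacancies in its tail, and \emph{good} otherwise. By stationarity and the ergodic theorem, the probability of a bad block tends to zero as $T\to\infty$. Define the \emph{nominal service} of a block as the number of successes its table would give a user, starting from zero legacy backlogs. Take $T$ large, and approximate the mixture by a rational one with the same support. We obtain a candidate whose blocks are bad with probability at most $\delta$, and whose mean nominal service to user $i$ is at least $(\lambda_a^i-2\delta)(n+\frac12)$.

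The clock is a function of a finite irreducible aperiodic Markov chain, so it is mixing. An ergodic process and an independent mixing process are jointly ergodic \cite[Theorem 2.36]{einsiedler}. The mean block length is $n+\frac12$. By the ergodic theorem, the following hold almost surely, up to errors $o(2^k)$ that are uniform over $s\le t\le2^{k+1}$. User $i$ has $\lambda_a^i(t-s)$ arrivals in $[s,t)$. The blocks starting in $[s,t)$ have total nominal service at least $(\lambda_a^i-2\delta)(t-s)$. At most $\delta(t-s)/n$ of them are bad.

It remains to count the blocks of a trial whose tables are skipped. While $\max_jR^j>K$, the candidate is silent and each good block lowers this maximum. Since $R^j\le k$, at most $k$ good blocks start in that condition. Once $\max_jR^j\le K$, this bound persists for the rest of the trial. Every good block then ends with all channels clean, because its silent tail has more than $K$ vacancies on each.

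Among the blocks starting in $[s,t)$, the number skipped is therefore at most $k+1$ plus the number of bad ones. One more may be unfinished at time $t$. Each of these loses at most $Mn$ successes, and every other block delivers its nominal service. Hence
\begin{equation*}
D^i(s,t)\le(2+M)\delta(t-s)+Mn(k+2)+o(2^k),
\end{equation*}
which proves the lemma.
\end{IEEEproof}

\end{document}
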